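# Packing Steiner Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let G be an undirected multigraph with a nonnegative integer requirement r_uv for every pair of vertices. A Steiner network is a subgraph with r_uv edge-disjoint u,v-paths for every pair. We prove that, for a universal constant c, if G has ck·r_uv edge-disjoint u,v-paths for every pair, then it has k edge-disjoint Steiner networks. This was conjectured by Lau in 2005. The main step is an approximate splitting-off theorem without parity assumptions, valid when the edge-connectivity of the terminals exceeds an absolute constant. The proof is existential, and c is large.

## 1 Introduction

Write λ_G(u,v) for the largest number of edge-disjoint u,v-paths in an undirected multigraph G. A vertex set is *k-edge-connected* in G if λ_G(u,v) ≥ k for all its pairs. Given nonnegative integers r_uv, a *Steiner network* is a subgraph H with λ_H(u,v) ≥ r_uv for all u,v. The Steiner Network Packing problem asks for as many edge-disjoint Steiner networks as possible. To have k of them we need λ_G(u,v) ≥ k·r_uv.

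For 0/1 requirements this condition is sufficient up to a constant factor. Kriesell [11] conjectured that a 2k-edge-connected set is spanned by k edge-disjoint trees. Lau [12] obtained the first linear bound, which was improved to 6.5k by West and Wu [19] and to 5k+4 by DeVos, McDonald and Pivotto [5]. For several groups of terminals, Chekuri and Shepherd [3] proved the bound 2k in Eulerian graphs, and Lau [13] gave a linear bound in general graphs. Zeng [20] recently repaired a gap in the thesis version of that argument and obtained 32k.

Lau closed [13] with a conjecture about arbitrary requirements.

**Lau's conjecture:** There is a universal constant c such that, if λ_G(u,v) ≥ ck·r_uv for all u,v, then G has k edge-disjoint Steiner networks.

We prove it. A single partition serves all requirements at once.

**Theorem 1.** There is a universal constant c with the following property. For every finite undirected multigraph G and every k ≥ 1, the edges of G can be partitioned into spanning subgraphs H_1, …, H_k such that

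λ_{H_i}(u,v) ≥ ⌊λ_G(u,v)/(ck)⌋ for all i and all u ≠ v.

*Remark:* The minimum of λ_G(u,v)/r_uv therefore determines the packing number up to a constant factor and rounding. We do not compute c, and we do not claim a polynomial time construction.

## 2 Preliminaries

Notation is fixed in Section 2.1, the quoted results are listed in Section 2.2, and the proof is outlined in Section 2.3.

### 2.1 Basic definitions

Let A be a finite set of *terminals*. A *cut* is a nonempty proper subset S of A. It gives *label* 1 to the terminals in S and label 0 to the others. A *token* is an object located at a terminal, and it carries that terminal's label. A set of labelled objects is *split* if both labels occur in it.

For a weighted graph F on terminals or tokens, F(S) is the total weight of its split edges. For a random tree T with vertex set A, T(S) is the expected number of split edges. We usually omit the argument S.

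**Only labels, and quantities computed from them, depend on S.** Every graph and every choice that we construct is independent of S, and every inequality is asserted for all cuts. We write f ≲ g if f ≤ Cg, where C depends only on constants already fixed. *Resistance* means effective resistance when every edge has unit conductance.

### 2.2 Basic tools

**Theorem 2.** (Marcus, Spielman and Srivastava [15]) Let v_1, …, v_n be independent, finitely supported random vectors with |v_i|² ≤ δ ≤ 1 and Σ E v_i v_iᵀ ≼ I. Then some outcome satisfies Σ v_i v_iᵀ ≼ Σ E v_i v_iᵀ + 3√δ·I.

The theorem is stated in [15] for expected sum I. The form above follows by adding short deterministic vectors.

**Theorem 3.** (Nash-Williams [16], Tutte [18]) If every cut of a weighted graph has weight at least λ, then some random spanning tree contains each edge with probability at most 2/λ times its weight.

**Theorem 4.** (Chekuri and Korula [2]) For two terminals, consider the largest number of paths between them that share no edge and no non-terminal. Any edge between non-terminals can be either deleted or contracted without changing these numbers for any pair of terminals.

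**Theorem 5.** (Edmonds [6]) A matroid can be partitioned into three independent sets if and only if |F| ≤ 3·rank(F) for every subset F.

We also use Gomory–Hu trees [8] and duality for minimum-cost flows.

### 2.3 Overview

One could pack Steiner forests separately for the requirements 1, 2, 4, …. Each scale may then consume a constant fraction of the same cut, and the number of scales is unbounded. The same edges must therefore serve all scales together.

The proof has three parts.

1. A highly edge-connected graph can be divided so that each part receives its share of *every* cut (Theorem 6).
2. Non-terminals can be removed, whatever their degrees, at a constant loss in every local edge-connectivity (Theorem 7).
3. The highly connected classes of an arbitrary graph can be handled one at a time (Lemma 5). This plays the role of the extension property of [12, 13].

The first part is related to thin trees. Anari and Oveis Gharan [1] combined Theorem 2 with a geometric argument about a dual ℓ₁-metric, and Harvey and Olver [9] used repeated halving. We use both ideas. The strong thin tree conjecture was proved in [17]. We need lower bounds on cuts rather than upper bounds, and we do not use that result. Our geometric estimate is in the spirit of the traveling salesman theorems of Jones [10] and of David and Schul [4].

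Section 3 proves the structural lemmas and Theorem 6. Section 4 deduces Theorem 1 from Theorem 7, and Section 5 proves Theorem 7.

## 3 Structural results

### 3.1 Tests

**Lemma 1.** Delete edges one by one from a graph with at most n vertices and at most m edges. At most n + (n/δ)·ln(1+2m/n) of them have resistance above δ when deleted.

*Proof.* The number of maximal spanning forests is at most ∏(1+deg v) ≤ (1+2m/n)ⁿ, and it is always at least 1. Deleting a bridge leaves this number unchanged, and happens fewer than n times. Deleting any other edge multiplies it by one minus the resistance of that edge. ∎

A *δ-test system* is a random graph whose oriented edges come from a fixed finite set of *tests*, such that every edge present has resistance at most δ. The ends of a test may vary with the outcome.

Each cut will supply a random 0/1 labelling of the vertices, and a non-random *target* x_e ∈ {0, ±1} for each test. A test *errs* if it is present and the label difference across it is not x_e. Let Err be the expected number of tests that err.

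A *chooser* owns at most d tests, each present with probability at least q. It has a probability distribution on finitely many options, and each option *picks* some of its tests. Different choosers own different tests. Let θ_e be the probability that e is picked.

**Lemma 2.** The choosers can take one option each so that, for all labellings and targets,

|Σ_{e picked} x_e² − Σ_e θ_e x_e²| ≤ O(d²/q)·(√δ·Σ_e x_e² + Err).

If the choosers own tests in two systems, this can be achieved for both systems at once.

*Proof.* Let the graph ω occur with probability p_ω, and let P_ω be the orthogonal projection onto its space of potential differences. The resistance of e in ω is |P_ω 1_e|². Let u_ω be the conditional expectation of the vector of label differences, and put u = (√p_ω·u_ω)_ω. Then |u|² ≤ Σ x_e² + Err.

For an owned test e, present with probability q_e, put

b_e = (√q/q_e)·(√p_ω·P_ω 1_e)_ω,

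with zero entries where e is absent. Then |b_e|² ≤ δ, and Σ b_e b_eᵀ ≼ I by Cauchy–Schwarz. Moreover, ⟨b_e,u⟩/√q is the mean label difference across e given that e is present. Hence

Σ_e |⟨b_e,u⟩²/q − x_e²| ≤ 4·Err/q.

Give each chooser a random vector with 2d blocks. For its i-th test e, put b_e/√d in block i if e is picked, and in block d+i otherwise. These vectors satisfy the hypotheses of Theorem 2.

Evaluate the conclusion of that theorem at u placed in a single block. Summing over the first d blocks bounds the picked tests from above, and summing over the last d blocks bounds the unpicked tests from above. Together these give the lemma. For two systems, work in the direct sum of their spaces. ∎

### 3.2 Dense and flat items

An *item* is a set of at most s tokens. Given a family of disjoint items, let x_e be 1 if the item e is split and 0 otherwise, and let h = Σ x_e. A *root path* in a rooted forest is the path from some node to its root.

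**Lemma 3.** For s ≥ 2 and 0 < ε < 1 there is C ≤ (s/ε)^{O(1)} with the following property. For every family of items and every random spanning tree T on A, some random experiment declares each item *dense* or *flat* and gives each token a second label y, so that:

(a) The tokens of dense items are mapped to the vertices of a graph, and y depends only on the vertex. The edges of this graph are the pairs of tokens in a common dense item, and all have resistance at most ε.

(b) Each flat item has a linear order along which y is monotone.

(c) The flat items are the nodes of a rooted forest. Each cut supplies a random multiset of N root paths, of which n_e contain e.

(d) E[ N + #{items on which y differs from the true labels} + Σ_{e flat} |x_e − n_e| ] ≤ εh + CT.

*Proof.* Call the left side of (d) the *cost*. Experiments can be mixed, and T(S) ≥ 1 for every cut. By separation, it is therefore enough to fix weights w_S ≥ 0 and satisfy the w-weighted sum of the inequalities (d). From now on costs are weighted.

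Let ρ(a,b) be the total weight of the cuts separating a from b. Some spanning tree has ρ-length at most τ = Σ w_S T(S).

To *discard* an item, declare it flat, make y constant on it, and make it an isolated root with n_e = 0. This costs at most 2s times its diameter. Discard the items of diameter zero. Every other item has a *scale* ℓ, the power of two for which its diameter lies in (ℓ/2, ℓ]. The scales sum to at most 2Σ w_S h(S).

Let γ be a small constant multiple of ε/s. We may spend O(sγℓ) on each item, and (s/ε)^{O(1)}·τ in addition.

*Dense items.* For each scale ℓ, take a maximal set of terminals with mutual distances above γℓ. Map each token of this scale to a nearest such *net point*. Call a subfamily *good* if its pairs form a graph on the net points with all resistances at most ε.

A union of good subfamilies is good. Declare the largest one dense, and let y be the label of the net point. Use disjoint graphs for different scales. This gives (a) at cost sγℓ per item.

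By Lemma 1, there is m ≤ (s/ε)^{O(1)} such that more than mn items on n net points always include a nonempty good subfamily. Indeed, repeatedly deleting an item with an edge of high resistance cannot exhaust them. By Hall's theorem, each remaining item can be given one of its net points as a *base*, with at most m items of that scale per base.

Fix a power of two Λ between 300/γ² and 600/γ². Divide the remaining items into m·log₂Λ classes, so that in each class the scales differ by powers of Λ and items of equal scale have different bases. It suffices to treat one class.

*A shrinking tree.* We process the scales of the class in increasing order, and maintain a tree Γ whose edges are real intervals. It starts as the tree of length at most τ.

On each edge, the label switches from that of one end to that of the other at an independent uniform point. Extend ρ to all points by ρ(p,q) = Σ w_S·Pr[p and q have different labels]. Any new edge pq gets length ρ(p,q). Thus the length of an arc is the weighted expected number of label switches on it.

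Before scale ℓ, every terminal will be within ρ-distance γℓ/10 of Γ. First delete every point of Γ that is not the midpoint of a path of length γℓ/5. The length drops by at least γℓ/10 for each leaf of what remains. Project every terminal to a point of Γ within ρ-distance γℓ/5. The projected bases are more than γℓ/2 apart.

Consider an item with projected base p. There are four cases.

1. A leaf or branch point lies within tree distance 20ℓ of p.
2. Case 1 fails, and some projected token q has tree distance above 10ℓ from p.
3. Cases 1 and 2 fail, and the smallest arc I containing the projected tokens is more than γℓ longer than the ρ-distance of its ends.
4. None of the above holds.

We discard the items in the first three cases, and pay for them by shortening Γ.

In case 1, the tree balls of radius γℓ/4 around the projected bases are disjoint. So the number of such items is O(1/γ) times the number of leaves.

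Take the more frequent of cases 2 and 3, and select an Ω(γ) fraction of its items with disjoint tree balls of radius 20ℓ around their points p. In case 3, replace each selected arc I by a new edge between its ends. This saves γℓ per selected item.

In case 2, delete the arc of length 5ℓ that leads from p towards q, and add the edge pq. Since ρ(p,q) ≤ 2ℓ, this saves 3ℓ. To keep a tree we first thin the selection twice.

- Each q lies in at most one selected arc, and not in its own. We can therefore keep a third of the items so that no q is deleted.
- Root Γ and draw it in the plane. Either p lies above its arc, or p lies below it and q precedes the arc in one of the two preorders, left-to-right or right-to-left. Keep the most frequent of these three types.

For the first type, induction from the leaves shows that the part below each deleted arc stays connected, and the new edge joins it to p. For the other types, each piece except the root's is joined to a piece whose top comes earlier in the preorder. So Γ remains a tree.

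Every terminal is now within 21ℓ ≤ γΛℓ/10 of Γ, as required. Since the savings total at most τ, the scales of the discarded items sum to O(τ/γ²). The scales of the new edges sum to at most τ/γ.

*Flat items.* In case 4, order the tokens along I. Let y be the labels of their projections if I has at most one switch, and a constant otherwise. Let n_e be the number of switches on I. The cost of the last two terms of (d) is O(sγℓ).

An arc I meets O(1/γ) others of its scale. Colour the arcs with O(1/γ) colours so that those of equal scale and colour are disjoint.

When I is defined it has no branch point. So if a later arc meets the interior of I without containing I, that interior contains an end of the later arc, or an end of an edge added after I was defined. Discard every item whose arc has such an end in its interior.

A point lies in O(1/γ) arcs of each scale. An end of an arc of scale ℓ therefore costs O(sℓ/(γΛ)) = O(sγℓ), and an end of a new edge of scale ℓ costs O(sℓ/γ). Both amounts are affordable.

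The remaining arcs of each colour are nested or have disjoint interiors, and containment defines the forest in (c). For each switch and each colour, the arcs containing that switch form a root path. All edges ever present in Γ have total length O(τ/γ), so N costs O(τ/γ²). ∎

The pairs in (a) form an ε-test system, with the true label differences as targets.

### 3.3 Dividing every cut

Dense edges will be coloured by Lemma 2. The next lemma handles flat edges.

**Lemma 4.** Let a random rooted forest on a subset of F contain each element with probability at least 1/2, and let Q ≥ 8 be a cube. There are signs χ_e = ±1 with the following property. For every x ∈ {0,1}^F and every random multiset of N root paths,

|Σ χ_e x_e| = O(W + Q^{−1/4}·Σ x_e + Q·E N).

Here n_e counts the paths containing e, and W = E Σ_{e present} |x_e − n_e|.

*Proof.* Cut the forest above all nodes whose depth has a given random residue modulo Q. Root paths now have at most Q nodes. The given paths fall into N′ root paths, with E N′ ≤ E N + (Σ x_e + W)/Q.

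In any subset of F, the expected number of ancestor–descendant pairs is at most Q times the size of the subset. So F has a fixed order in which every element has, on average, at most Q *later* descendants. Call e *usable* if it is present and has at most 4Q later descendants. This has probability at least 1/4.

Group the usable elements by ⌊log₂(1 + number of later descendants)⌋. There are O(log Q) groups. The later descendants of e in its own group lie on one root path, because two incomparable ones would put e in a higher group.

A *run* is a sequence in one group in which each element is a later descendant of the preceding one. Extract a maximal family of disjoint runs of length Q^{2/3}. A usable element is *deep* if it lies in an extracted run beyond its first Q^{1/3} places, and *shallow* otherwise. We have two bounds.

- A root path meets the deep parts of at most Q^{2/3} extracted runs, since it contains the first Q^{1/3} elements of each.
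- A run of shallow elements has length O(Q^{2/3}). By maximality, fewer than Q^{2/3} of its elements lie outside the extracted runs. The deep parts of the extracted runs that it meets consist of later descendants of its first element, so they lie on one root path. There are thus O(Q^{1/3}) such runs, each contributing at most Q^{1/3} elements.

Assign to each e a fixed type, deep or shallow, that it has with probability at least 1/8. Let e *participate* on a sub-event of this, of probability exactly 1/8.

The *mentor* of a deep participant is the previous participant in its extracted run, if any. Divide the shallow participants of each group into O(Q^{2/3}) layers, according to the longest run of shallow participants starting at them. The mentor of a shallow participant is its nearest ancestor in the same layer, if any.

Deep mentors come earlier in the order, and shallow mentors come later. So we can process F in a fixed sequence in which all possible mentors of an element precede it.

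We define numbers a_e ∈ [−1,1], with value 0 for a missing mentor. Let ā be the expected value of a at the mentor of e, given that e participates. Choose χ_e with χ_e·ā ≤ 0, and put a_e = ā + χ_e. Then

Σ χ_e x_e = 8·E Σ_{e participating} x_e·(a_e − a_{mentor(e)}).

Replacing x_e by n_e changes the right side by at most 16W. On each root path the participants form O(Q^{2/3} log Q) mentor chains, and each chain telescopes to a number in [−1,1]. The bound on E N′ completes the proof. ∎

**Theorem 6.** There is a constant c₁ such that every c₁k-edge-connected multigraph H has an edge partition into k parts, each containing at least a 1/(4k) fraction of every cut.

*Proof.* Let H be λ-edge-connected. Theorem 3 gives T ≤ 2H/λ. Apply Lemma 3 with the edges as items.

Colour the edges that are dense with probability at least 1/2 by Lemma 2, each edge picking its own test with probability 1/2. Colour the others by Lemma 4, with Q about ε^{−1/2} and with the forest induced on them by the ancestor relation. In every cut, the two colours differ by at most

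O(ε^{1/8})·H + ε^{−O(1)}·H/λ.

For a suitable ε this is O(λ^{−α})·H, where α > 0 is absolute.

Halve recursively ⌈log₂k⌉ times. By induction, each part after i rounds has at least a 2^{−i−1} fraction of every cut, because the relative errors O((2^i/λ)^α) sum to less than 1/2 when c₁ is large. Finally merge surplus parts. ∎

## 4 Proof of the main theorem

### 4.1 The path theorem

An *A-path* has its ends in A and no inner vertex in A. We view a family of A-paths as a multigraph on A, with one edge per path.

**Theorem 7.** There are constants D and c₂ > 0 with the following property. If A is D-edge-connected in G, then G has a family H of edge-disjoint A-paths with λ_H(u,v) ≥ c₂·λ_G(u,v) for all u,v ∈ A.

When the non-terminals have even degrees, this follows from Mader's splitting-off theorem [14]. West and Wu [19] proved the counterpart for a single connectivity level. The proof of Theorem 7 is in Section 5.

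We will *expand* non-terminals to have degree at most 3. Replace a vertex of degree d ≥ 4 by d binary trees, one at each incident edge and each with d−1 leaves. Join every two of these trees by an edge, using each leaf once. Edge-disjoint paths lift to the expanded graph, and edge-disjoint paths there contract to edge-disjoint trails.

The next lemma lets prescribed edges reach a terminal without spoiling the packing.

**Lemma 5.** There is an integer c₃ with the following property. Let L ≥ c₃k, and let A be L-edge-connected in G. Let v ∉ A have degree s ≤ L, and have s edge-disjoint paths to some t ∈ A. Then G contains s trails from v to t and k subgraphs F_1, …, F_k, all mutually edge-disjoint, such that

λ_{F_i}(a,b) ≥ λ_G(a,b)/(c₃k) whenever a,b ∈ A and λ_G(a,b) ≥ c₃L.

*Proof.* We may assume that |A| ≥ 2, and that all vertices outside A+v have been expanded. Deleting v reduces connectivities in A by at most s/2. Theorem 7 gives a family H of A-paths in G−v with λ_H ≥ c₂λ_G/2 on A. These paths are internally vertex-disjoint. By Theorem 6, divide H into H′ and H″, each with at least 1/8 of every cut.

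*Two flows.* We use the following form of flow duality. If edges have costs 0 or 1, there are a cheapest family of s edge-disjoint v,t-paths and a potential π on the vertices such that:

- π is nondecreasing along the paths, and increases along every used edge of cost 1;
- every edge of cost 0 between different levels of π is used.

In particular, at most 2s used edges leave any level.

First let the edges on paths of H cost 0, and all other edges cost 1. This gives paths P₀ and a potential π. Call a path of H *plain* if it lies in one level and no inner vertex of it is incident with an edge of P₀ outside it. Then P₀ uses a plain path entirely or not at all.

Consider a non-plain path with an end in a given level. It contains a used edge leaving that level, or it meets such an edge at an inner vertex. So at most 2s non-plain paths have an end in any one level.

Now work in the union of P₀ and the plain paths, treating each plain path as one edge. Let the plain paths of H″ cost 1, and everything else cost 0. This gives paths P and a potential π′. The paths P are the required trails.

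*Cells.* Partition A into *cells* by the pair of values (π, π′). At most 4s edges of H′ leave a cell, namely 2s non-plain ones and 2s plain ones. Hence at most 32s edges of H leave it. An edge of H″ inside the cell that shares an edge of G with P is non-plain, and there are at most 2s of those.

Delete from H″ all edges between cells, and all edges that share an edge with P. Each cell is incident with at most 34L deleted edges.

The graph H″ was L′-edge-connected, where L′ = c₂L/16. In each cell, repeatedly delete cuts of size below L′/4 until all pieces are L′/4-edge-connected or single vertices. If a cell ends with m ≥ 2 pieces, summing their boundaries in H″ gives

mL′ ≤ 68L + mL′/2.

So at most mL′/4 ≤ 34L further edges were deleted in that cell.

When c₃ is large, a pair with λ_G(a,b) ≥ c₃L therefore lies in one piece. Its connectivity there is at least c₂λ_G(a,b)/16 − 68L ≥ c₂λ_G(a,b)/32. Apply Theorem 6 to each piece, and let F_i be the union of the i-th parts. ∎

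### 4.2 Proof of Theorem 1

*Proof.* Let L = c₃k. Root a Gomory–Hu tree of G and delete its edges of value below L. Call the components *classes*. Each class is L-edge-connected, and each pair with λ_G ≥ L lies in one class.

For a class A, let Y_A be the union of A and its descendant classes. Form G_A by contracting V(G)−Y_A to a vertex v_A, and contracting Y_{A′} to a vertex for each child class A′. For the root class, v_A is an isolated vertex. The Gomory–Hu property gives t_A ∈ A such that Lemma 5 applies to G_A, v_A and t_A.

Every edge of G appears away from v_A in exactly one graph G_A. We colour the edges from the root class downwards. In G_A the edges at v_A already have colours, and each trail from Lemma 5 takes the colour of its first edge. The subgraph F_i takes colour i, and the remaining edges take colour 1.

By induction from the leaf classes, the edges entering Y_A extend to edge-disjoint monochromatic trails in G that end at t_A. Indeed, whenever a trail of G_A passes through a contracted child A′, we insert the two trails to t_{A′} that belong to its two edges there.

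The same insertion lifts edge-disjoint paths of F_i to edge-disjoint trails of colour i. The theorem follows with c = c₃². ∎

## 5 Proof of the path theorem

Expand the non-terminals, so that edge-disjoint paths between terminals share no non-terminal. Apply Theorem 4 until the non-terminals are independent. Replace each contracted vertex by a spanning tree of its preimage, together with its edges to terminals, and regard an edge between terminals as a tree.

After pruning and suppressing nodes of degree 2, we obtain edge-disjoint trees whose inner nodes have degree 3 and whose leaves are tokens. If h(S) is the number of these trees whose leaves are split, then

h(S) ≥ λ_G(u,v) whenever S separates u from v. (1)

A *model* is a forest on tokens, obtained from these trees by deleting edges and nodes and contracting subtrees that contain one token each. Disjoint paths in a model give edge-disjoint paths in G.

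Section 5.1 develops a tool used twice afterwards. Section 5.2 finds a model of bounded degree. Section 5.3 reduces it to paths, and Section 5.4 reduces the paths to single edges.

### 5.1 Frames

Fix a large constant B. A *frame* is a forest of maximum degree 3 with nonnegative weights on its leaves. We change it over time by finitely many random choices. Every *live* token has its own leaf, of weight 1.

Initially each terminal u has its own tree. It has one leaf for u itself and one for each token at u, and all its nodes carry the label of u. The leaf of u has weight 0 unless stated otherwise.

To add an edge between two leaves, first give each of them a new pendant leaf that takes over its role, weight and label.

An edge with differently labelled ends is a *break*. A *region* is a component of the frame after the breaks are removed. After each step we *clean* the labels: while some region of weight at most B is incident with a break, flip its labels.

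A flip removes at least one break and creates none. Let N be the number of edges that are breaks when they are added. Then the total weight ever flipped is at most BN. We call these evolving labels *frame labels*.

A *segment* is a connected node set of weight at most B with at most two leaving edges. Its *spine* is the path joining the two leaving edges, or any single node if there are fewer than two. Each node of the segment *projects* to the nearest node of the spine. After cleaning, a segment contains at most one break, which lies on its spine.

Three tokens are *local* if they lie in one segment. In that case fix such a segment, and call a token whose projection lies between the other two the *middle* one. For every cut, the frame label of the middle token equals that of one of the other two.

The following partition is of the kind used by Frederickson [7].

**Lemma 6.** A frame with t trees and total weight w can be partitioned into at most t + 8w/B *parts*, each a segment or a single node.

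*Proof.* Start with single nodes, and merge adjacent parts while their union is a segment. Suppose a tree ends with m ≥ 2 parts. The quotient tree has maximum degree 3, so at least m/4 of its edges join parts with degree sum at most 4. Each such pair has weight above B, and a part of positive weight lies in at most two pairs. ∎

A *probe* is a triple of live tokens, and a *window* is a set of at most d disjoint probes. Nonlocal probes can be turned into tests.

**Lemma 7.** For all d and all ε, η > 0 there is ξ > 0, independent of B, with the following property. Let 𝒲 be a nonempty family of disjoint windows, and suppose the frame has at most ξ|𝒲| parts in every outcome. Let 0 < p ≤ 1.

Then there are a nonempty, non-random 𝒲′ ⊆ 𝒲, an ε-test system, and a random change of the frame that separates no two connected nodes, such that:

(a) The tests are the pairs of probes in a common window of 𝒲′. Each is present with probability at least Pr[both probes are nonlocal] − η.

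(b) Each end of a present test carries the frame label of a token of the corresponding probe, unless that probe is *spoiled*. The expected number of spoiled probes is at most 3B/p times the expected number of breaks removed by the change and the ensuing cleaning.

(c) The expected number of breaks added is at most p times the expected number of probes of 𝒲′ that are split by the frame labels.

*Proof.* In each outcome, choose for each nonlocal probe a *link*, an ordered pair of its tokens in different parts. Each outcome has a set of *active* windows, initially all of 𝒲. It also has a partition into *cells*, initially the parts.

A *foot* is the projection, within its part, of an end of an active link. A *gap* is the stretch of spine between two consecutive feet of one cell. We use two graphs:

- Γ has the feet as vertices, and the gaps and active links as edges.
- Θ has the cells as vertices. For every two links of one active window, it has an edge between the cells of their first ends.

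Perform the following moves until none applies.

1. If in some outcome the deletion of a set F of gaps adds more than 2|F|/3 components to Γ, divide the cells there at one edge of each gap in F.
2. If in some outcome a window has an edge of resistance above ε in Θ, deactivate it in that outcome.
3. If move 2 has deactivated a window with total probability above η, deactivate it in all outcomes and exclude it from 𝒲′.

*Some window survives.* Every component of Γ contains a link, so it meets at least two cells. Consider the sum, over the components, of the number of cells met minus 2. It is nonnegative and starts below the number of parts. Deactivations do not increase it, and move 1 lowers it by more than |F|/3. So each outcome ends with at most 4ξ|𝒲| cells.

Dividing cells can only increase resistances. We may therefore apply Lemma 1 on the final cells. For small ξ, move 2 occurs at most η|𝒲|/2 times in each outcome. Hence move 3 excludes at most half of the windows.

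*The change.* The test system is Θ, and each cell carries the label of its first foot. This gives (a).

Move 1 no longer applies. By Theorem 5 for the cographic matroid of Γ, the gaps fall into three sets, each of which can be deleted without adding a component. With probability p, take one of these sets uniformly at random and delete one frame edge from each of its gaps. Then add a minimal set of links that restores the lost connections. This gives (c).

Call a probe spoiled if the cell of its first end has a break in some gap. A cell holds at most B tokens, and each gap loses an edge with probability p/3. When that happens, either the break itself is deleted, or the stretch between it and the deleted edge becomes a region. This stretch contains no foot and has weight at most B, so cleaning removes the break. This gives (b). ∎

### 5.2 A model of bounded degree

**Lemma 8.** There are absolute constants D₁ and Δ such that, if h(S) ≥ D₁ for every cut, then some model M of maximum degree at most Δ satisfies h ≲ M.

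We take the trees apart into blocks of bounded size. We then give each block nearby access to a leaf, by sacrificing a few of the blocks below it.

*Proof.* Put g = 80. Choose ε small, and then B, K, D′ and D₁ large, in this order, with K ≥ B and D′ ≥ 16KB. Put p = 1/(8B). In this proof, C and the constants in ≲ do not depend on D′ or D₁, while O(·) hides only constants determined by g.

#### Taking the trees apart

Root each tree at a leaf, its *root token*. Every other token is *free* or *tied*, and initially all of them are free. A *subtree* consists of a non-root node and all its descendants. It is *small* if it has fewer than 12 tokens. A *twig* is a minimal subtree that is not small.

We maintain that the sibling subtree of a tied token is small and is not itself a tied token. Consequently, every subtree other than a single tied token contains a free token.

The tokens of the current trees are the live tokens of a frame. We apply the first applicable rule below, until no tree remains.

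**Rule 1.** Remove a tree with fewer than K tokens. It becomes a *final block*.

**Rule 2.** Take three non-root tokens of one tree, none of them the sibling of a tied token. If one of them is the middle token with probability at least 1/30, *drop* it: delete it and suppress its parent.

**Rule 3.** Take a downward path v₀v₁v₂v₃ in which each node has a small side subtree, and whose continuation below v₃ is not small. Remove v₁, v₂, v₃ with their side subtrees as a *narrow block*. Two of its free tokens stay live:

- one from the side of v₁ takes the place of v₁ in the upper tree, and becomes tied;
- one from the side of v₃ becomes the root token of the lower tree.

**Rule 4.** Remove some *wide blocks*, as follows.

Since Rule 3 fails, a subtree with j ≥ 1 twigs has O(j) tokens. Since Rule 1 fails, every tree has at least g twigs. Call a node *heavy* if its subtree has at least g twigs. We form blocks of two kinds:

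- every minimal heavy subtree is a block;
- along each maximal path of nodes with exactly one heavy child, repeatedly collect nodes with their side subtrees until g twigs have been collected, and then add one more node with its side subtree.

A tree with j twigs and m minimal heavy subtrees has at most 2m such paths. It therefore yields at least m + max{0, (j−6gm)/(3g)} ≥ j/(6g) disjoint blocks, each with O(g) tokens.

In each block, designate g twigs, avoiding the last side subtree in a block of the second kind. The larger child of a twig has at least six tokens, so it contains three that are not siblings of tied tokens. These form the *probe* of the twig. Choose a token c in the other child as the *candidate* of the twig, and write c° for the first token of the probe.

Since Rule 2 fails, each probe is nonlocal with probability at least 0.9. Apply Lemma 7 with η = 0.1, the g probes of each block forming a window. Its hypothesis is checked below. The blocks of 𝒲′ are the wide blocks, and we remove them.

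Each wide block is replaced in the upper tree by a new free token. The new token takes over the location and the frame leaf of a uniformly random one of the block's 3g probe tokens. If there is a lower tree, a free token of the last side subtree becomes its root token.

All four rules preserve the invariant and lower the number of live tokens. A token belongs to at most two blocks. The sequence of trees and blocks is not random, but locations and frames are.

Let π_z be the distribution of the location of z. From now on, the *label* of z is the more likely label of its location, with ties resolved as 1. Let σ_z be the probability of the other label, and let U = Σ σ_z over all tokens.

#### Connecting the frame

The frame starts disconnected, and we connect it using only blocks that have already been removed.

Let J be the following weighted graph on A. For each removed block and each ordered pair z,z′ of its tokens, including z = z′, add weight π_z(u)π_{z′}(u′) to the edge uu′. Then U ≤ J, and the number of split blocks is at most 2J.

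We keep a partition of A into *classes*, initially singletons. Whenever the graph obtained from J by contracting the classes has a D′-edge-connected subgraph on two or more classes, we merge those classes. At that moment we draw an independent random spanning tree of this subgraph from Theorem 3. We add its edges to the frame between the leaves of their terminal ends, skipping any that would close a cycle.

Thus each class lies in one tree of the frame. If there are t classes and no merge is possible, the J-weight between classes is at most D′(t−1).

Let d(u) be the J-weight between u and the other classes. Give the leaf of u the weight

ν(u) = d(u)/(2K) + Σ_{z live} κ_z·π_z(u),

where κ_z = 4 for free tokens and κ_z = 2 for the others.

Blocks have at most K tokens. So removing a block adds at most π_z(u) to the first term for each of its tokens z, and a new token takes (4/3g)·π_z(u) from each probe token z. It follows that ν(u) never increases. It also follows that the expected number of future connecting edges at u is at most (4K/D′)·ν(u).

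We now bound N. Let f_z be the probability that the leaf of z is ever flipped while it is held by z or by a predecessor of z. Then Σ f_z ≤ B·E N + (Σ f_z)/(3g), so Σ f_z ≤ 2B·E N. The frame label of z ever differs from its label with probability at most σ_z + f_z.

A connecting edge is a break only if S separates its ends or one of its ends was flipped earlier. The expected number of such edges is at most 2J/D′ + (4KB/D′)·E N. Links are bounded by Lemma 7(c). Let P be the number of split probes in wide blocks, plus the sum of σ_z over all their probe tokens. By the choice of p and D′,

E N ≤ 4J/D′ + 2P. (2)

In particular E N ≲ J at all times.

Consider an original tree that is split, and suppose that none of its blocks and none of its current trees is split. Then some drop turned a split tree into an unsplit one. The dropped token differed in label from the other two, although it was their middle with probability at least 1/30. So σ_z + f_z sums to at least 1/30 over the tokens arising from this original tree. At all times, therefore,

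h ≤ #{split current trees} + CJ. (3)

Suppose there are n live tokens and t ≥ 2 classes, and sum (3) over the cuts given by the classes. A token has label 1 for at most two of these cuts, so

tD₁ ≤ 2n + 2CD′t.

Hence t ≤ max{1, 4n/D₁}, and the frame has total weight at most 6n. When Rule 4 applies we have n ≥ K ≥ B. By Lemma 6 there are O(n/B) parts, while there are Ω(n) windows. For large B, this verifies the hypothesis of Lemma 7.

At the end, (3) gives

h ≲ J. (4)

Theorem 3 then supplies a random spanning tree T ≲ J/D₁.

#### Choosing exits

For a candidate c, the blocks *behind* c are the narrow block that tied it, if any, and the wide block that created it, if any. Let X_c consist of c, c° and all tokens of the blocks behind c.

Form one item for each wide block, from separate copies of its g sets X_c. Sample the locations of the tokens, and then apply Lemma 3 with ε and T.

If an item is dense with probability at least 1/2, we call its block *dense* and *permit* all its candidates. Otherwise we call the block *flat*. In an outcome where its item is flat, call c *safe* if X_c is neither among the g/8 sets that begin earliest in the order, nor among the g/8 that end latest. In a flat block, we permit the candidates that are safe with probability at least 1/8. By averaging, there are at least g/4 of them.

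Each wide block is now a chooser, with the uniform distribution on its permitted candidates. The option c picks tests in two systems.

- In the union of the systems from Lemma 7, it picks the tests of the wide block behind c. Their targets are the label differences of the first tokens of the probes.
- If the chooser is dense, it also picks the pairs (c°,z) with z ∈ X_c − c° in the system from Lemma 3.

Apply Lemma 2, and call the chosen candidate the *exit* of its block. Blocks behind exits are *closed*, and all other blocks are *open*.

#### The model

Return to the original trees. The *route* of a wide block starts with the edge to its exit. It descends through the blocks behind that exit, following the next exit in each wide block it enters, until it reaches an original leaf.

Delete the edge at which each dropped token was attached. In each closed block, delete the edges that branch off the route. Then prune, and suppress nodes of degree 2.

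The following structures remain connected:

- every open block;
- every probe;
- every designated twig whose candidate is not an exit;
- the path from the last side subtree of a block to the lower tree.

Each token z that is not an exit has an *anchor*. If z is an original token, its anchor is z itself. Otherwise it is the end of the route of the open block that created z. Different tokens have different anchors. In the new forest, the anchor lies within distance O(K) of the position of z in each block containing z.

Every remaining inner node is connected, inside its own block, to a token that is not an exit. So every node is within distance O(K) of a leaf. Contract each node to its nearest leaf, resolving ties by a fixed order. The result is a model M of bounded degree.

By (4), it remains to prove that J ≲ M.

#### Bounding the losses

Call a set of non-exit tokens *compact* if its anchors are within distance O(K) of each other. If its anchors are split, some nearby edge of M is split. So, among compact sets that use each token O(1) times, the number with split anchors is ≲ M.

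For a non-exit token z, let u_z be the probability that its location and its anchor have different labels. This is 0 for an original token. For a created token, it is at most the average of u over its 3g probe tokens, plus 1 if one of their anchors differs in label from its own. Summing gives Σ u_z ≲ M.

Now σ_z ≤ u_z, and z can differ in label from its anchor only if u_z ≥ 1/2. Hence

Σ_{z not an exit} σ_z ≲ M, and #{split sets in any compact family as above} ≲ M. (5)

Probes are compact, so P ≲ M. By (2), E N ≲ M + J/D′.

*First, the probe tokens.* Let Y be the number of wide blocks whose 3g probe tokens form a split set. By (5), open blocks and blocks with a split probe contribute at most CM. Every other block counted by Y has a picked test of the first system with nonzero target.

Let Y′ be the sum of the squared targets of the picked tests in that system. Unpicked tests belong to open blocks, and each test is picked with probability at most 4/g. A test errs only if one of its probes is split, is spoiled, or has a token with the wrong frame label. So Err ≲ M + E N by Lemma 7(b). Lemma 2 gives

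Y′ ≤ (4/g)·Y′ + O(√ε)·Y + C(M + E N).

Since Y ≤ Y′ + CM and ε is small, Y ≲ M + J/D′.

For a created token, σ is at most the average of σ over its probe tokens, plus 1 if those tokens are split. With (5), this yields

Y + U ≲ M + J/D′. (6)

*Second, the closed blocks.* Let Z be the number of exits c for which X_c is split. Let m(c) be the number of tokens of X_c whose label differs from that of c°.

If c is not an exit, then X_c contains at most one exit c′, and the rest of X_c is compact. Also, c′ has the label of c′° ∈ X_c unless X_{c′} is split. By (5),

Σ_{c not an exit} m(c) ≤ Z + CM.

So at most 2Z + CM sets X_c are split, and at most Y + 2Z + CM items are split. Let W be the expected number of items on which y differs from the labels. By Lemma 3(d),

W ≤ 2εZ + C(M + Y + U + T).

For the dense blocks, Lemma 2 bounds the sum of m(c) over their exits by

(2/g)·Z + O(√ε)·Z + O(W) + C(M + Y).

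This also bounds their contribution to Z.

Now consider a flat block whose exit c has X_c split. Unless y is wrong on its item with probability at least 1/8, some outcome has c safe and y correct. By monotonicity, at least g/8 of the block's sets X contain label 0, and at least g/8 contain label 1. So either the block is counted by Y, or at least g/8 of its sets are split. The flat blocks therefore contribute at most

8W + Y + (8/g)·(2Z + CM).

Since 18/g < 1/2 and ε is small, the two contributions give

Z ≲ M + Y + U + T. (7)

*Conclusion.* The tokens of a closed block lie in X_c for an exit c. If an open block is split, then its non-exit tokens are split or its exit is counted by Z. So at most 3Z + CM blocks are split. By the definition of J, and by (6) and (7),

J ≲ #{split blocks} + U ≲ M + J/D′ + J/D₁.

For large D′ and D₁, this gives J ≲ M. ∎

### 5.3 From bounded degree to paths

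In the remaining lemmas, T is any random spanning tree on A.

**Lemma 9.** A model M of maximum degree at most Δ has a subforest M′ of maximum degree at most 2 with M ≲ M′ + T.

*Proof.* Apply Lemma 3 with a small ε, with one item for each node, consisting of copies of that node and its neighbours. At most 2M items are split. Call a node *dense* if its item is dense with probability at least 1/2, and *flat* otherwise.

Take a bipartition of M. Using Lemma 2 with uniform distributions, let each dense node on one side keep just one of its edges. Then do the same on the other side with the edges that remain. The resulting forest has at least M/(2Δ²) − CT split edges.

At each flat node u, fix an order of its item that occurs with probability at least 1/(2(Δ+1)!). For remaining edges uv and uv′, draw an arc from uv to uv′ if v lies between u and v′ in this order. If uv is split and uv′ is not, then y is wrong whenever this order occurs.

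Since M is a forest, this digraph is acyclic. It therefore has a kernel: an independent set that receives an arc from every other element. Let M′ be this kernel. At a flat node it has at most one edge on each side of the order, so its maximum degree is at most 2.

Each edge of M′ receives at most 2Δ arcs. By Lemma 3(d), M ≤ C′M′ + C′εM + CT, where C′ depends only on Δ. The lemma follows for small ε. ∎

### 5.4 From paths to edges

**Lemma 10.** There is an absolute constant s with the following property. Every union M′ of disjoint paths has disjoint subpaths, each with a set of at most s marked tokens, such that the number h′ of split marked sets satisfies M′ ≲ h′ + T.

*Proof.* Choose ε small and B ≥ 600 large, and put p = 1/(2B). Start a new frame in which all tokens of M′ are live, and connect it with the edges of T.

Tokens will be deleted, making their neighbours adjacent, or *retired*, in which case they stay in their path but cease to be live. A *run* is a maximal interval of live tokens. Apply the first applicable rule.

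1. Retire a run of fewer than B tokens.
2. If a,z,b are consecutive live tokens and z is their middle with probability at least 0.9, delete z.
3. If a,z,b are consecutive live tokens, in either direction, and a is their middle with probability at least 0.04, sever the edge az and retire all three.
4. Otherwise, perform the following round.

In a round, any three consecutive live tokens are nonlocal with probability at least 0.02. Divide the runs into as many intervals of 600 tokens as possible.

Each half of an interval has 100 disjoint consecutive triples, and on average at least two of them are nonlocal. So some two of them are simultaneously nonlocal with probability at least 1/5000. Take these as probes, so that each interval has a window of four probes.

By Lemma 6, Lemma 7 applies with η = 10^{−4}. Retire the intervals of 𝒲′.

When no token is live, each interval retired in a round is a chooser with two equally likely options. An option picks the test of one half, and severs an edge between the two probes of that half. The targets are the label differences of the first tokens of the probes. Choose by Lemma 2.

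Each resulting piece consists of at most one short run and portions of two groups retired by rules 3 or 4. So the pieces have bounded size. Mark their tokens. If R is the number of split edges inside the pieces, then R ≲ h′.

No probe is severed, so at most R probes are split. By Lemma 7(c), E N ≤ T + p(R + B·E N), and hence E N ≲ R + T. It suffices to show that M′ ≲ R + E N.

*Deleted tokens.* Let φ be 0 on [0, 0.3], be 1 on [0.7, 1], and be linear in between. Give a live token the value φ(Pr[its frame label is 1]), and give a retired token its true label. Consider the sum of the absolute differences of values across all edges, including severed ones.

This sum starts at M′ before the first cleaning. It ends at R plus the number of split severed edges. Flips and retirements change it by O(B·E N) in total.

Call a token *bad* once it has been flipped with probability above 0.1, and *good* until then. At most 10B·E N tokens become bad. Deleting z lowers the sum by at most 2.

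The sum does not drop if z and one of its neighbours, say b, are good. This is clear if they have the same label. Otherwise a has the true label of z as its frame label with probability at least 0.7, so a and z have the same value.

In the remaining cases z is bad, or two bad tokens become adjacent. A bad token with a bad right neighbour gets a new right neighbour only when the old one is deleted. So the number of these cases is at most three times the number of bad tokens.

*Edges severed by rule 3.* If az is split, then either zb is split and is counted by R, or the three flip probabilities sum to at least 0.04. The number of such edges is ≲ R + E N.

*Edges severed in rounds.* Let Y be the number of picked tests with nonzero target. If a severed edge is the only split edge of its interval, its test is counted by Y. An unpicked option with nonzero target has a split edge in its own half, and that edge is counted by R.

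At most Y + R intervals contain a split edge, and Err ≲ R + E N by Lemma 7(b). Lemma 2 gives

Y ≤ (Y+R)/2 + O(√ε)·(Y+R) + C(R + E N).

Hence Y ≲ R + E N. Altogether, M′ ≲ R + E N. ∎

**Lemma 11.** Given disjoint sets of between 2 and s tokens, of which h′ are split, one can choose a pair from each so that the graph H of chosen pairs satisfies h′ ≲ H + T.

*Proof.* Apply Lemma 3 with a small ε. If a set is dense with probability at least 1/2, it chooses among its pairs by Lemma 2, with the uniform distribution. If it is split, a uniform pair is split with probability at least 1/s².

Every other set takes a pair that is first and last in its order with probability at least 1/(2s²). If the set is split and this pair is not, then y is wrong on that event.

So h′ ≤ s²H + C′√ε·h′ + CT, where C′ depends only on s. The lemma follows for small ε. ∎

*Proof of Theorem 7.* Let D ≥ D₁. By (1) and Lemma 8, there is a model M of bounded degree with h ≲ M. Viewed as a graph on A, it has all cuts of size Ω(D). Theorem 3 gives a random spanning tree T ≲ M/D.

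Lemmas 9, 10 and 11 give pairs of tokens in disjoint paths of M, and hence edge-disjoint paths in G. After we discard pairs located at a single terminal, they form a family H of A-paths with

M ≲ H + M/D.

The hidden constant does not depend on D. For large D we get h ≲ M ≲ H. By (1) and Menger's theorem, λ_H(u,v) ≥ c₂·λ_G(u,v) for all u,v ∈ A. ∎

## 6 Concluding Remarks

The proof uses a separation argument over exponentially many cuts, together with exact probabilities in large sample spaces. It would be useful to find the partition of Theorem 1 in polynomial time. That would give a constant factor approximation algorithm for Steiner Network Packing.

The best value of c is also open. It cannot be less than 2, as spanning trees already show. Lau [13] asked whether c = 2 suffices in Eulerian graphs, and our argument does not answer this.
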